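\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Importance Sampling for rare events of smooth statistics and self-twisted random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider rare events defined by a nonlinear statistic of $n$ i.i.d.\ observations, whose influence function is bounded and Lipschitz in the underlying distribution. Each new observation is twisted by the influence function at the empirical measure of those already drawn. Mixed over the strength of the twist, this scheme estimates large deviation probabilities to any given relative accuracy with polynomially many runs, under a condition on the slope of the tail which holds outside a small set of thresholds. Dominating measures are neither computed nor assumed unique or nondegenerate. For a real statistic with nonconstant influence function, a variant has bounded relative variance with fewer than $4n$ draws, in the whole range of moderate deviations and for small fixed deviations.
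\end{abstract}

\tableofcontents

\section{Introduction and notation}

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d.\ with law $P$ on a space $\mathcal X$, and let $\mu_m$ be the empirical measure of the first $m$ of them. The level of a test, or the risk of a confidence region, is the probability $P_n$ of an event $\mathcal E_n=\{T(\mu_n)\in A\}$, where $T$ is a statistical functional. When $P_n$ is small, Importance Sampling (IS) draws $L$ independent runs $X_1^n(l)$ from some density $\mathbf q$ with respect to $P^n$ and returns
\begin{equation}
\widehat{P_n}:=\frac1L\sum_{l=1}^L\frac{\mathbf 1_{\mathcal E_n}(X_1^n(l))}{\mathbf q(X_1^n(l))}.\label{IS}
\end{equation}
The ideal sampling law is $\mathfrak P_n$, the law of the sample given $\mathcal E_n$. The problem is to find a computable law which is close to it.

For the sample mean and $A=(a_n,\infty)$, Broniatowski and Ritov \cite{BR} approximate $\mathfrak P_n$ on long runs of $k$ observations by updating the twist at each step. On typical paths this reduces the relative mean square error from the order $a_n\sqrt n$ to $a_n\sqrt{n-k}$; see also \cite{BC}. Bounded or vanishing relative error is available for sums in \cite{BLG,DJA}. The statistical application in \cite{BR} is to M and L estimators. These are replaced by the mean of their influence function at $P$, in the range $a_n=n^{-\alpha}$, $1/3<\alpha<1/2$. For larger moderate deviations Ermakov \cite{Erm} shows that twisting by this function remains efficient on the logarithmic scale. In the large deviation range the influence function at $P$ is no longer the relevant one.

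The usual way to go further is to locate the \textit{dominating measures}, which minimize the relative entropy with respect to $P$ on the event. One then mixes the corresponding twists \cite{SB}, or builds a subsolution of the associated control problem \cite{DW}. For a general functional this is a nonconvex problem in infinite dimension. Its solutions may be degenerate, may form a continuum, and may jump as the threshold moves. A twist which neglects part of the event can be very inefficient \cite{GW}. When $T$ is a function of a finite dimensional mean one can mix over all twists, as Chan and Lai do \cite{CL07}, but the twists relevant to a general statistic form no such family.

This paper shows that the optimization can be dispensed with. Let $g_Q$ be the influence function of $T$ at the distribution $Q$, and set
\begin{equation}
\pi_{t,Q}(dx):=\frac{e^{t\cdot g_Q(x)}}{\Phi_Q(t)}P(dx),\qquad \Phi_Q(t):=\int e^{t\cdot g_Q}dP.\label{twist}
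\end{equation}
The \textit{self-twisted walk} draws $\mathbf X_{m+1}$ from $\pi_{t,\mu_m}$, starting with $\mu_0:=P$. Assuming that $g_Q$ is bounded and Lipschitz in $Q$, in the sense of conditions (N) and (T) below, we prove the following.

\begin{enumerate}
\item Mixed over $t$, the self-twisted walk estimates $P_n$ and simulates $\mathfrak P_n$ with polynomially many runs, provided the tail of $T(\mu_n)$ is not too steep at the boundary of $A$ (Theorem \ref{ThmLD}). For half-lines this proviso holds at regular thresholds, and in any case outside a small set of thresholds (Proposition \ref{PropB}). Nothing is assumed about dominating measures. The sampling law does not even depend on $A$.
\item The degree of the polynomial depends on the constants in the assumptions. No method based on evaluations of $T$ and of its influence function can have a universal degree (Proposition \ref{PropLower}).
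\item Let $T$ be real, with $T(P)=0$ and $\Var_Pg_P>0$. One self-twisted walk of fewer than $4n$ steps gives an unbiased estimate of $\Pr(T(\mu_n)>a)$ with bounded relative variance, uniformly for $n^{-1/2}\le a\le a_0$, where $a_0>0$ is fixed (Theorem \ref{ThmMD}).
\end{enumerate}
We know of no earlier polynomial bound for this class of statistics in the large deviation range, and of no earlier scheme with bounded relative variance for it in the whole moderate range.

\bigskip

We write $Qf:=\int f\,dQ$. Let $\mathcal F$ be a countable class of measurable functions bounded by $1$, and let $N(\lambda):=\sup_{f\in\mathcal F}|\lambda f|$. We assume that for every probability measure $Q$ and every $k$, the empirical measure $\widehat Q$ of $k$ independent draws from $Q$ satisfies
\[
(N)\qquad E\,N(\widehat Q-Q)\le K/\sqrt k .
\]
This holds for the Kolmogorov norm, for Vapnik--Chervonenkis classes, and for classes which are Lipschitz in a bounded finite dimensional parameter \cite{vdVW}.

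The functional $T$ and the functions $g_Q$ take values in $\mathbb R^p$ and are defined for all probability measures $Q$. Let $\mathcal D$ be a set of probability measures. We assume that for all $Q\in\mathcal D$ and all probability measures $Q',R,R'$
\[
(T)\qquad\left\{
\begin{array}{l}
|g_{Q'}(x)|\le1\quad\text{for all }x,\\[2pt]
|T(Q')-T(Q)-(Q'-Q)g_Q|\le M\,N(Q'-Q)^2,\\[2pt]
|(R-R')(g_{Q'}-g_Q)|\le M\,N(R-R')\,N(Q'-Q).
\end{array}\right.
\]
These conditions are called (T1), (T2) and (T3). In the simplest case $\mathcal D$ contains all probability measures. A smaller $\mathcal D$ allows for statistics which are only locally smooth; see Section 4. At empirical measures $T$, $g$ and $\mathbf 1_{\mathcal D}$ are assumed jointly measurable in the observations. Throughout $n\ge2$. The parameter $t$ is restricted to a ball $|t|\le B$. Unless otherwise stated, $c$ and $C$ are positive constants which depend only on $p,K,M,B$ and may change from line to line.

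We often compare two twists. Let $h$ be bounded, with oscillation $\osc h:=\sup h-\inf h$, and let $\pi':=e^h\pi/\pi(e^h)$. With $\|\lambda\|:=\sup_{|f|\le1}|\lambda f|$ it holds
\begin{equation}
0\le\log\pi(e^h)-\pi h\le\tfrac18(\osc h)^2,\qquad N(\pi'-\pi)\le\|\pi'-\pi\|\le\tfrac12\osc h.\label{Hoeff}
\end{equation}
The first bound is Hoeffding's lemma, and the second follows by differentiating along the twists by $uh$, $0\le u\le 1$. Taking Dirac masses for $R,R'$ in (T3) gives
\begin{equation}
\osc\, t\cdot(g_{Q'}-g_Q)\le2|t|M\,N(Q'-Q),\qquad Q\in\mathcal D.\label{osc}
\end{equation}

\subsection{From dominating measures to self-consistent samples}

Here is the idea in informal terms. By the Lagrange multiplier rule a dominating measure solves $Q=\pi_{t,Q}$ for some $t$. We prove that the empirical measure of a conditioned sample solves this equation up to an error of order $\sqrt{\log n/n}$, however many solutions there are. A conditioned sample is also exchangeable, so its first $m$ terms are a random poll of the whole, and $\mu_m$ is within about $m^{-1/2}$ of $\mu_n$. Twisting at $\mu_m$ instead of $\mu_n$ thus costs about $1/m$ in log-likelihood. These costs add up to $O(\log n)$.

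Several ingredients have a history. Predicting the next observation by plugging in an estimate from the past, at a logarithmic total cost, is the prequential principle \cite{Daw}. Mathieu and Schudy \cite{MS} extrapolate from a random initial segment in their greedy algorithm for dense maximum cut. The closest idea in rare event simulation is in Chan and Lai \cite{CL11}, where resampling weights use a twist computed from the running mean, and logarithmic efficiency is obtained in finite dimension. Concentration around mean field equations goes back to Chatterjee \cite{Cha}. Polynomial time sampling beyond phase transitions was obtained by other means, for quadratic interactions of approximately low rank, in \cite{KLR}. In the large deviation range we control the likelihood ratio on typical conditioned paths rather than the variance, in the spirit of \cite{BR} and \cite{CD}.

\bigskip

Section 2 compares the conditioned sample with the self-twisted walk. Section 3 gives the algorithms and their efficiency. Section 4 checks the assumptions for M and L estimators. The main proof is in Section 2, and the longer remaining ones are in the Appendix.

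\section{Conditioned samples}

\subsection{Three basic Lemmas}

The proofs of these Lemmas are in the Appendix.

\begin{lemma}\label{LemEmp}
Let $\widehat Q$ be the empirical measure of $k$ independent draws from $Q$, or of $k$ draws without replacement from a finite population with empirical measure $Q$. Under (N), for $u\ge0$,
\[
\Pr\left(\sqrt k\,N(\widehat Q-Q)>K+u\right)\le e^{-u^2/2}.
\]
\end{lemma}

\begin{lemma}\label{LemOrder}
Arrange $n$ given points of $\mathcal X$ in a uniformly random order. Under (N),
\[
E\exp\Big(\frac1{512}\sum_{m=1}^nN(\mu_m-\mu_n)^2\Big)\le n^C .
\]
\end{lemma}

The third Lemma replaces the local limit theorem. It needs neither a density nor a lower bound on the covariance.

\begin{lemma}\label{LemBall}
Let $S$ be a sum of at most $n$ independent centered vectors in $\mathbb R^p$, each of norm at most $2$. Then $\Pr(|S|\le C\log n)\ge n^{-C}$, where $C$ depends only on $p$.
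\end{lemma}

\subsection{Typical samples are close to their own twist}

We first condition softly. Let $\varphi:\mathbb R^p\to\mathbb R$ be any $B$-Lipschitz function, and let $\mathfrak P_n^\varphi$ be the law with density
\begin{equation}
\mathfrak p(x_1^n):=\frac{e^{n\varphi(T(\mu_n))}}{Z},\qquad Z:=\int e^{n\varphi(T(\mu_n))}dP^n,\label{soft}
\end{equation}
with respect to $P^n$. Conditions (N) and (T) are in force in the rest of this Section.

Consider a sample whose empirical measure $\mu:=\mu_n$ belongs to $\mathcal D$, and write $g:=g_\mu$. Define
\[
J:=\max_{|t|\le B}\left\{t\cdot\mu g-\log\Phi_\mu(t)\right\},\qquad \hat\pi:=\pi_{\hat t,\mu},\qquad\Delta:=N(\mu-\hat\pi),
\]
where $\hat t$ is the maximizer of least norm. These quantities do not depend on the order of the sample. The gradient of the maximized function at $\hat t$ is $(\mu-\hat\pi)g$. It either vanishes or is an outer normal to the ball, so that
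\begin{equation}
\hat t\cdot(\mu-\hat\pi)g=B\,|(\mu-\hat\pi)g|.\label{KKT}
\end{equation}

\begin{proposition}\label{PropSelf}
It holds
\[
\int_{\{\mu_n\in\mathcal D\}}e^{cn\Delta^2}d\mathfrak P_n^\varphi\le n^C .
\]
\end{proposition}

The reason is that when $\Delta$ is large, redrawing a small fraction of the sample from $\hat\pi$ leads to a much more likely configuration. Set $\varepsilon:=\min(1/4,1/(128BM))$ and $\eta:=C_1\sqrt{\log n/n}$. Say that the empirical measure $\lambda$ of $k$ points \textit{imitates} $Q$ if
\[
k\,|(\lambda-Q)g|\le C_1\log n\quad\text{and}\quad N(\lambda-Q)\le\eta .
\]
For $I\subset\{1,\dots,n\}$ let $\mu_I$ be the empirical measure of $x_I:=(x_i)_{i\in I}$. We fix $C_1$ so large that the following two facts hold for all $n$ beyond a constant $n_0$.

\begin{enumerate}
\item[(F1)] If $\varepsilon n/2\le k\le n$, the empirical measure of $k$ independent draws from $\hat\pi$ imitates $\hat\pi$ with probability at least $n^{-C}$.
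\item[(F2)] Put each index in $I$ independently with probability $\varepsilon$. With probability at least $n^{-C}$, one has $\varepsilon n/2\le|I|\le2\varepsilon n$ and $\mu_I$ imitates $\mu$.
\end{enumerate}
Indeed Lemma \ref{LemBall} gives the first requirement of imitation with probability at least $n^{-C(p)}$. For (F2) it is applied to
\[
|I|(\mu_I-\mu)g=\sum_{i=1}^n(\mathbf 1_{i\in I}-\varepsilon)(g(x_i)-\mu g).
\]
The constraint on $|I|$ fails with exponentially small probability. By Lemma \ref{LemEmp}, used conditionally on $|I|$ in (F2), the second requirement fails with probability at most $n^{-C(p)}/4$ when $C_1$ is large.

Let $Z_I$ be the integral of $e^{n\varphi(T(\mu_n))}$ over $x_I$ with respect to $P^{|I|}$, the other coordinates being fixed. Then $\mathfrak p_I:=e^{n\varphi(T(\mu))}/Z_I$ is the conditional density of $x_I$ given the other coordinates under $\mathfrak P_n^\varphi$.

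\begin{lemma}\label{LemBlock}
Let $n\ge n_0$, $\mu\in\mathcal D$ and $k:=|I|\ge\varepsilon n/2$. If $\mu_I$ imitates $\mu$ then
\[
\mathfrak p_I\le n^C\exp\Big(kJ+2BM\frac{k^2}{n}\Delta^2\Big).
\]
\end{lemma}

\begin{proof}
Replace $x_I$ by $k$ points $y$ whose empirical measure $\lambda$ imitates $\hat\pi$. The empirical measure of the sample becomes $\tilde\mu=\mu+\frac kn(\lambda-\mu_I)$, and $N(\lambda-\mu_I)\le\Delta+2\eta$. By (T2),
\[
n|T(\tilde\mu)-T(\mu)|\le k|(\mu-\hat\pi)g|+2M\frac{k^2}{n}\Delta^2+C\log n .
\]
By (\ref{KKT}),
\[
\log\frac{dP^k}{d\hat\pi^k}(y)=-kJ+k\,\hat t\cdot(\mu-\lambda)g\ge-kJ+kB|(\mu-\hat\pi)g|-C\log n .
\]
Since $\varphi$ is $B$-Lipschitz, the terms in $|(\mu-\hat\pi)g|$ cancel, and
\[
e^{n\varphi(T(\tilde\mu))}\frac{dP^k}{d\hat\pi^k}(y)\ge n^{-C}\exp\Big(n\varphi(T(\mu))-kJ-2BM\frac{k^2}{n}\Delta^2\Big).
\]
Integrate over these $y$ with respect to $\hat\pi^k$. By (F1) this gives the required lower bound for $Z_I$.
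\end{proof}

\begin{proof}[Proof of Proposition \ref{PropSelf}]
Since $\Delta\le2$ we may assume $n\ge n_0$. Let $\mathcal T$ be a $1/n$-net of the ball $|t|\le B$, contained in it, with at most $(1+2Bn)^p$ points.

Fix $I$ with $\varepsilon n/2\le k:=|I|\le2\varepsilon n$. Fix the coordinates outside $I$, and call $\mu'$ their empirical measure. Let $\mathcal S$ be the set of those $x_I$ for which $\mu\in\mathcal D$ and $\mu_I$ imitates $\mu$. On $\mathcal S$,
\[
N(\mu'-\mu)=\frac k{n-k}N(\mu_I-\mu)\le\eta .
\]
For $x_I\in\mathcal S$ choose $t\in\mathcal T$ with $|t-\hat t|\le1/n$, and set $\pi':=\pi_{t,\mu'}$. This law depends on $x_I$ only through $t$. It is the twist of $\hat\pi$ by
\[
h:=t\cdot(g_{\mu'}-g)+(t-\hat t)\cdot g .
\]
By (\ref{osc}) and (T3), $\osc h\le C\eta$ and $|(\mu_I-\hat\pi)h|\le C\eta(\Delta+\eta)$. Using (\ref{Hoeff}),
\begin{align*}
\log\frac{d\pi'^k}{dP^k}(x_I)&=kJ+k\,\hat t\cdot(\mu_I-\mu)g+k\left(\mu_Ih-\log\hat\pi(e^h)\right)\\
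&\ge kJ-Ck\eta\Delta-C\log n\ \ge\ kJ-\frac{k\Delta^2}{32}-C\log n .
\end{align*}
Also $\Delta\le N(\mu_I-\pi')+C\eta$, again by (\ref{Hoeff}). The choice of $\varepsilon$ gives $2BMk/n\le1/32$. Hence Lemma \ref{LemBlock} yields, on $\mathcal S$,
\[
e^{k\Delta^2/16}\,\mathfrak p_I\le n^Ce^{k\Delta^2/8}\frac{d\pi'^k}{dP^k}\le n^C\sum_{t\in\mathcal T}e^{kN(\mu_I-\pi_{t,\mu'})^2/4}\,\frac{d\pi_{t,\mu'}^k}{dP^k}.
\]
By Lemma \ref{LemEmp} each term of the sum has a bounded integral with respect to $P^k$. Integrating also over the other coordinates,
\[
\int\mathbf 1\{\mu\in\mathcal D,\ \mu_I\text{ imitates }\mu\}\,e^{\varepsilon n\Delta^2/32}\,d\mathfrak P_n^\varphi\le n^C
\]
for every $I$ of the allowed size. Average over the random set $I$ in (F2) and use Fubini's theorem.
\end{proof}

\subsection{Approximation of the whole path}

The density of the self-twisted walk with respect to $P^n$, and its mixture over the net $\mathcal T$, are
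\begin{equation}
\mathbf q_t(x_1^n):=\prod_{m=0}^{n-1}\frac{\exp\left(t\cdot g_{\mu_m}(x_{m+1})\right)}{\Phi_{\mu_m}(t)},\qquad\mathbf q:=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbf q_t.\label{q}
\end{equation}
This single density is within a polynomial factor of covering all the laws (\ref{soft}).

\begin{theorem}\label{ThmMain}
Assume (N) and (T). There exist $c\in(0,1]$ and $C$, depending only on $p,K,M,B$, such that for every $P$, every $n\ge2$ and every $B$-Lipschitz function $\varphi$
\[
\int_{\{\mu_n\in\mathcal D\}}\left(\frac{\mathfrak p}{\mathbf q}\right)^cd\mathfrak P_n^\varphi\le n^C .
\]
\end{theorem}

\begin{proof}
By (T1) and (T2), $\mathfrak p/\mathbf q\le e^{Cn}$ when $\mu=\mu_n\in\mathcal D$, so we may assume $n\ge n_0$. Lemma \ref{LemBlock} with $I=\{1,\dots,n\}$ gives
\begin{equation}
\log\mathfrak p\le nJ+2BMn\Delta^2+C\log n.\label{up}
\end{equation}
The function $t\mapsto\log\mathbf q_t$ is $2n$-Lipschitz, hence
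\begin{equation}
\log\mathbf q\ge\log\mathbf q_{\hat t}-C\log n.\label{mix}
\end{equation}
Set $h_m:=\hat t\cdot(g_{\mu_m}-g)$. Since $\Phi_{\mu_m}(\hat t)=\Phi_\mu(\hat t)\,\hat\pi(e^{h_m})$,
\begin{equation}
nJ-\log\mathbf q_{\hat t}=\sum_{m=0}^{n-1}\left(\log\hat\pi(e^{h_m})-h_m(x_{m+1})\right).\label{regret}
\end{equation}

The law $\mathfrak P_n^\varphi$ is exchangeable. We may therefore fix the sample, hence $\mu,\hat t,\hat\pi$ and $\Delta$, and arrange it in a uniformly random order. Let $\mu'_m$ be the empirical measure of $x_{m+1}^n$, which is the conditional law of $x_{m+1}$ given $x_1^m$. Set
\[
D_m:=N(\mu_m-\mu),\qquad D'_m:=N(\mu'_m-\mu).
\]
By (\ref{osc}), $\osc h_m\le2BMD_m$. By (\ref{Hoeff}) and (T3),
\[
\log\hat\pi(e^{h_m})\le\mu'_mh_m+BMD_m(\Delta+D'_m)+\tfrac12(BMD_m)^2 .
\]
Define
\[
Y:=\sum_{m=0}^{n-1}\left(\mu'_mh_m-h_m(x_{m+1})-\tfrac12(BMD_m)^2\right).
\]
Applying (\ref{Hoeff}) conditionally at each step gives $Ee^Y\le1$. Combining (\ref{up}), (\ref{mix}) and (\ref{regret}),
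\[
\log\frac{\mathfrak p}{\mathbf q}\le C\log n+Y+Cn\Delta^2+C\sum_{m=0}^{n-1}D_m^2+C\sum_{m=0}^{n-1}D_m'^2 .
\]
Lemma \ref{LemOrder} controls the first sum, since $D_0\le2$. It controls the second one after reversing the order. Proposition \ref{PropSelf} controls $n\Delta^2$. H\"older's inequality with four factors completes the proof, for $c$ small enough.
\end{proof}

\section{The Self-Twisted Importance Sampling scheme}

Let $A$ be a Borel subset of $\mathbb R^p$ and
\[
\mathcal E_n:=\{T(\mu_n)\in A,\ \mu_n\in\mathcal D\},\qquad P_n:=P^n(\mathcal E_n)>0 .
\]

\subsection{The algorithm}

\noindent 1- Choose $B$, the net $\mathcal T$ and the number $L$ of runs.

\noindent 2- For each $l$ between $1$ and $L$, draw $t$ uniformly in $\mathcal T$. Then for $m=0,\dots,n-1$ draw $X_{m+1}(l)$ from $\pi_{t,\mu_m}$, where $\mu_m$ is the empirical measure of $X_1^m(l)$ and $\mu_0=P$.

\noindent 3- Return $\widehat{P_n}$ as defined in (\ref{IS}), with $\mathbf q$ given by (\ref{q}).

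\noindent 4- If a conditioned sample is wanted, select one run with probability proportional to its term in (\ref{IS}), or any run if all terms vanish.

\subsubsection{Remarks on the implementation}

By (T1) a draw from $\pi_{t,Q}$ is obtained by rejection from $P$, with at most $e^{2B}$ trials on average. One run and its weight need $n$ influence functions and $n|\mathcal T|$ constants $\Phi_Q(t)$. Each constant is the mean under $P$ of a function with values in $[e^{-B},e^B]$. When they are not explicit, Hoeffding's inequality shows that polynomially many draws from $P$ give all of them within a factor $e^{\pm\alpha/n}$, with high probability. This changes $\widehat{P_n}$ by at most a factor $e^{\pm\alpha}$. In the statements below the constants are taken to be exact.

\subsection{The choice of the tuning parameter}

The parameter $B$ should exceed the slope of the logarithmic tail of $nT(\mu_n)$ at the boundary of the event. The exact requirement is that
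\begin{equation}
\Gamma_n:=\frac1{P_n}\int e^{-Bn\dist(T(\mu_n),A)}dP^n\label{Gamma}
\end{equation}
should grow at most polynomially.

\begin{proposition}\label{PropB}
Let $p=1$ and $A=(a,\infty)$, and let $\mathcal D$ contain all probability measures. Fix $\Lambda>0$ and consider thresholds $a$ with $P_n\ge e^{-n\Lambda}$.

(i) For each $n$, $\Gamma_n\le2$ at all such thresholds outside a set of Lebesgue measure at most $4\Lambda/B$.

(ii) Assume (T), and assume that $a$ is regular in the following sense: for some $\rho\in(0,1]$,
\[
P\left(g_Q\ge Qg_Q+\rho\right)\ge\rho\qquad\text{whenever }a-\rho\le T(Q)\le a .
\]
Then $\Gamma_n\le12/\rho^2$ for $n\ge16M/\rho$ and $B\ge\left(8\log(6/\rho^2)+4\Lambda\right)/\rho$.
\end{proposition}

\begin{proof}
With $S(h):=\Pr(nT(\mu_n)>h)$ it holds
\[
\Gamma_n=\int_0^\infty Be^{-Bv}\,\frac{S(na-v)}{S(na)}\,dv .
\]

(i) Let $\nu$ be the Stieltjes measure of the nondecreasing function $a\mapsto\min(\Lambda,-n^{-1}\log S(na))$. Its mass is at most $\Lambda$. By the Hardy--Littlewood maximal inequality on the line, the points lying in some interval $U$ with $\nu(U)>B|U|/2$ form a set of measure at most $4\Lambda/B$. At the other thresholds $S(na-v)\le e^{Bv/2}S(na)$ for all $v>0$.

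(ii) Replace one observation, chosen at random, by a new draw from $P$. This preserves $P^n$. Suppose that $a-\rho\le T(\mu_n)\le a$, and write $g:=g_{\mu_n}$. Since $g-\mu_ng\ge-2$, a fraction at least $\rho/5$ of the observations satisfy $g\le\mu_ng+\rho/2$. By (T2), with probability at least $\rho^2/5$ the replacement raises $nT$ by at least $\rho/2-4M/n\ge\rho/4$. Therefore
\[
S(h+\rho/4)\ge\frac{\rho^2}5\left(S(h)-S(h+\rho/4)\right)\qquad\text{for }n(a-\rho)\le h\le na-\rho/4 .
\]
Iterating, $S(na-v)\le(6/\rho^2)^{1+4v/\rho}P_n$ for $v\le n\rho/2$. For larger $v$, $S(na-v)\le1\le e^{2\Lambda v/\rho}P_n$. In both cases $S(na-v)\le6\rho^{-2}e^{Bv/2}P_n$.
\end{proof}

\begin{remark}
Part (i) uses no property of $T$. Applied to $-\dist(T,A)$, it gives the same conclusion for the open $r$-neighborhoods of any $A\subset\mathbb R^p$, outside a set of radii of measure at most $4\Lambda/B$. For a smaller $\mathcal D$ the bound is multiplied by $\Pr(T(\mu_n)\in A)/P_n$.
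\end{remark}

\subsection{Efficiency in the range of large deviations}

\begin{theorem}\label{ThmLD}
Assume (N) and (T). There exist $c,C>0$, depending only on $p,K,M,B$, such that for all $P$, $A$, $L$ and $n\ge2$ with $P_n>0$, the estimate $\widehat{P_n}$ is unbiased and
\[
E\left|\frac{\widehat{P_n}}{P_n}-1\right|\le\Gamma_n\,n^C\,L^{-c}.
\]
The total variation distance between $\mathfrak P_n$ and the law of the run selected in Step 4 obeys the same bound.
\end{theorem}

\begin{proof}
The estimate is unbiased since $\mathbf q>0$. Apply Theorem \ref{ThmMain} with $\varphi=-B\dist(\cdot,A)$, and call $\gamma$ its exponent $c$. On $\mathcal E_n$ we have $\mathfrak p=1/(\Gamma_nP_n)$. Hence $W:=\mathbf 1_{\mathcal E_n}/(P_n\mathbf q)$ satisfies, under the sampling law,
\[
EW^{1+\gamma}=\Gamma_n^{1+\gamma}\int_{\mathcal E_n}\left(\frac{\mathfrak p}{\mathbf q}\right)^\gamma d\mathfrak P_n^\varphi\le\Gamma_n^{1+\gamma}n^C .
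\]
The inequality of von Bahr and Esseen \cite{vBE} states that $E|\sum Y_l|^r\le2\sum E|Y_l|^r$ for independent centered variables and $1\le r\le2$. It gives the first claim with $c=\gamma/(1+\gamma)$.

Let $W_l$ be the value of $W$ on the $l$-th run. Given the runs, the probability that the selected one lies in a set $\mathcal S$ differs from $L^{-1}\sum_lW_l\mathbf 1_{\mathcal S}(X_1^n(l))$ by at most $|\widehat{P_n}/P_n-1|$. This last average has mean $\mathfrak P_n(\mathcal S)$, which proves the second claim.
\end{proof}

Thus $L=(\Gamma_nn^C/\alpha)^{1/c}$ runs give relative accuracy $\alpha$, and the same runs serve for every set $A$. No bound on the variance is claimed in this range. The degree of the polynomial depends on the constants, and this cannot be avoided.

\begin{proposition}\label{PropLower}
For every integer $q\ge2$ there exist $P,\mathcal F,K,M,B,a$ and, for each large $n$, a finite family of real statistics with the following properties. They satisfy (N) and (T) with $\mathcal D$ containing all probability measures, and $\Gamma_n$ is uniformly bounded for $A=(a,\infty)$. Any randomized algorithm which accesses the statistic only by evaluating $(T(Q),g_Q)$ at measures $Q$ of its choice, and which returns $P_n$ within a factor $2$ with probability at least $2/3$ on every member of the family, needs at least $c_q(n/\log n)^{(q-1)/2}$ evaluations in the worst case.
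\end{proposition}

The proof is in the Appendix.

\subsection{Bounded relative variance in the range of moderate deviations}

For smaller deviations a linear number of draws is enough. Let $p=1$ and $P_n:=\Pr(T(\mu_n)>a)$. Assume that for some $\rho>0$
\[
(M)\qquad T(P)=0,\qquad s^2:=\Var_Pg_P>0,\qquad\mathcal D\supset\{Q:N(Q-P)\le\rho\}.
\]
We make two changes. First the walk also tunes $t$, by aiming the linearized statistic at the threshold. The function
\[
u(t,Q):=T(Q)+(\pi_{t,Q}-Q)g_Q
\]
is continuous and nondecreasing in $t$. Set $\bar t:=2a/s^2$. Let $t(Q)$ be the smallest $t\in[0,\bar t]$ with $u(t,Q)\ge a$, or $\bar t$ if there is none. Second, the estimate is averaged over overlapping windows of a single walk.

\medskip

\noindent 1- Let $b$ be the power of $2$ with $n\le b<2n$. For $0\le m<b+2n-1$ draw $X_{m+1}$ from $\pi_{t_m,\mu_m}$, where $t_m:=t(\mu_m)$.

\noindent 2- For $b\le j<b+n$ let $\omega_j$ be the empirical measure of $X_{j+1}^{j+n}$, and set
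\[
W_j:=\prod_{m=j}^{j+n-1}\Phi_{\mu_m}(t_m)\exp\left(-t_mg_{\mu_m}(X_{m+1})\right).
\]

\noindent 3- Return
\[
\widetilde{P_n}:=\frac1n\sum_{j=b}^{b+n-1}W_j\,\mathbf 1\{T(\omega_j)>a\}.
\]

This uses fewer than $4n$ twisted draws, and $O(n)$ evaluations of $T$, of $g$ and of solutions of scalar equations.

\begin{theorem}\label{ThmMD}
Assume (N), (T) and (M). There exist $a_0>0$ and $C$, depending only on $K,M,s,\rho$, such that whenever $n^{-1/2}\le a\le a_0$
\[
E\widetilde{P_n}=P_n\qquad\text{and}\qquad\Var\widetilde{P_n}\le CP_n^2 .
\]
\end{theorem}

The proof is in the Appendix. The variance is the true one, with no restriction to typical paths. The classical factor $a\sqrt n$ arises because one sample seldom falls in the thin layer above the threshold which carries $P_n$. As the window slides, the statistic moves like a random walk, and the time it spends in this layer has bounded relative variance.

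\section{Importance Sampling for M and L estimators}

In each example (T1) is obtained by multiplying $T$ by a constant.

\subsection{L-estimators}

Let $\mathcal X=[0,1]$, let $N$ be the Kolmogorov norm and let $F_Q$ be the distribution function of $Q$. For a Lipschitz weight function $w$ of any sign, set
\[
T(Q):=\int_0^1F_Q^{-1}(v)w(v)\,dv=\int_0^1\Psi(F_Q(y))\,dy,\qquad\Psi(v):=\int_v^1w .
\]
Take $g_Q(x):=-\int_x^1w(F_Q(y))\,dy$. Then
\[
(R-R')g_Q=-\int_0^1(F_R-F_{R'})\,w(F_Q)\,dy ,
\]
and (T2) and (T3) hold at every $Q$, with $M$ the Lipschitz constant of $w$.

\subsection{M-estimators}

Let $\psi_\theta(x)$ be the gradient of a loss which is convex in $\theta\in\mathbb R^p$, and let $\dot\psi_\theta$ be its derivative. Assume that $\psi_\theta(x)$ and its first two derivatives in $\theta$ are bounded, uniformly in $x$ and in $\theta$ in bounded sets. Let $\mathcal D(r,\lambda)$ be the set of those $Q$ for which $Q\psi_\theta=0$ has a solution $\theta=\theta(Q)$ with $|\theta|\le r$ and with all eigenvalues of $Q\dot\psi_\theta$ at least $\lambda>0$. By convexity this solution is unique.

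Let $T(Q)$ be the M-estimate, defined by any measurable convention when the solution is missing or not unique, with its coordinates clipped to $[-r-1,r+1]$. Set
\[
g_Q:=-(Q\dot\psi_{\theta(Q)})^{-1}\psi_{\theta(Q)}\quad\text{on }\mathcal D(r+1,\lambda/2),\qquad g_Q:=0\quad\text{elsewhere.}
\]
Let $\mathcal F$ consist of a fixed multiple of the entries of $\psi_\theta$ and $\dot\psi_\theta$, for rational $\theta$ with $|\theta|\le r+1$. This class is Lipschitz in $\theta$, so (N) holds.

\begin{proposition}
Condition (T) holds with $\mathcal D=\mathcal D(r,\lambda)$.
\end{proposition}

\begin{proof}
Let $Q\in\mathcal D$, $\theta:=\theta(Q)$ and $D:=N(Q'-Q)$. Suppose first that $D$ is below a small constant. Then $|Q'\psi_\theta|=O(D)$, and the eigenvalues of $Q'\dot\psi$ exceed $\lambda/2$ on a ball of fixed radius around $\theta$. Hence $Q'\in\mathcal D(r+1,\lambda/2)$, and $\theta':=\theta(Q')$ satisfies $|\theta'-\theta|=O(D)$. The expansion
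\[
0=Q'\psi_{\theta'}=(Q'-Q)\psi_\theta+Q\dot\psi_\theta\,(\theta'-\theta)+O(D^2)
\]
gives (T2). The matrices $Q'\dot\psi_{\theta'}$ and $Q\dot\psi_\theta$ differ by $O(D)$. Since the entries of $\dot\psi$ are in $\mathcal F$, we also have $(R-R')(\psi_{\theta'}-\psi_\theta)=O(D\,N(R-R'))$. This gives (T3).

When $D$ is bounded below, (T2) holds because $T$ and $g$ are bounded, and (T3) holds because $(R-R')g_{Q'}=O(N(R-R'))$ for all $Q'$.
\end{proof}

If $P\psi_\theta=0$ has a solution at which $P\dot\psi_\theta$ is nonsingular, then $\mathcal D(r,\lambda)$ contains a ball around $P$ for suitable $r$ and $\lambda$. Theorem \ref{ThmMD} then applies to each centered coordinate of the estimate with positive asymptotic variance. Theorem \ref{ThmLD} applies to the event that the estimate lies in $A$ and $\mu_n\in\mathcal D(r,\lambda)$. If the loss is uniformly strongly convex, as with a ridge penalty, $\mathcal D(r,\lambda)$ contains all probability measures for suitable $r$ and $\lambda$, and this restriction disappears.

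\subsection{Degenerate statistics}

Let $\xi$ map $\mathcal X$ into the unit ball of a separable Hilbert space, and let $T(Q):=F(Q\xi)$, where $F$ has a Lipschitz derivative on this ball. With $N(\lambda):=|\lambda\xi|$ and $g_Q:=F'(Q\xi)\xi$, conditions (N) and (T) hold at every $Q$. This covers the Cram\'er--von Mises statistic and squared discrepancies based on bounded kernels. For these $g_P=0$, so twisting by the influence function at $P$ is crude Monte Carlo, whereas Theorem \ref{ThmLD} applies unchanged.

Statistics with an unbounded influence function, and nonsmooth ones such as sample quantiles, are not covered by (T).

\section{Appendix}

\subsection{Proofs of the three basic Lemmas}

\begin{proof}[Proof of Lemma \ref{LemEmp}]
Changing one draw changes $V:=\sqrt k\,N(\widehat Q-Q)$ by at most $2/\sqrt k$. For independent draws, the bounded differences inequality \cite{McD} and (N) give $Ee^{vV}\le e^{vK+v^2/2}$ for $v\ge0$. The mean of a convex function of a sum is not larger without replacement than with replacement (\cite[Theorem 4]{Hoe}, whose proof holds for vector valued summands). So the same bound holds without replacement. Markov's inequality concludes.
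\end{proof}

\begin{proof}[Proof of Lemma \ref{LemOrder}]
For an order $\sigma$ set $D_m(\sigma):=N(\mu_m-\mu_n)$ and $F:=(\sum_{m=1}^nD_m^2)^{1/2}$. By Lemma \ref{LemEmp}, $EF^2\le C\log n$, so a median $F_0$ of $F$ satisfies $F_0^2\le C\log n$.

Fix $\sigma$ with $F(\sigma)>0$ and set $w_m:=D_m(\sigma)/F(\sigma)$. For another order $\sigma'$ let $e_i:=\mathbf 1\{\sigma(i)\ne\sigma'(i)\}$. Then
\[
F(\sigma)-F(\sigma')\le\sum_mw_m\left(D_m(\sigma)-D_m(\sigma')\right)\le2\sum_ie_i\sum_{m\ge i}\frac{w_m}m .
\]
By Hardy's inequality the vector $(\sum_{m\ge i}w_m/m)_i$ has Euclidean norm at most $2$. Hence $F\le F_0+4d$, where
\[
d(\sigma):=\sup_{|\alpha|\le1}\ \min_{\sigma'\in\mathcal A}\ \sum_i\alpha_ie_i,\qquad\mathcal A:=\{F\le F_0\}.
\]
Talagrand's inequality for the symmetric group \cite[Theorem 5.1]{Tal} states that $Ee^{d^2/16}\le1/\Pr(\mathcal A)$, which is at most $2$. Since $F^2\le2F_0^2+32d^2$, the Lemma follows.
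\end{proof}

\begin{proof}[Proof of Lemma \ref{LemBall}]
Let $V$ be the covariance matrix of $S$ and $v(y):=y\cdot Vy$. Expand the logarithm of the characteristic function of each summand. Since the summands are bounded, for $|y|$ below an absolute constant $y_0$ we get $Ee^{iy\cdot S}=e^{-v(y)/2+\vartheta}$ with $|\vartheta|\le C|y|v(y)\le v(y)/4$. Hence
\[
|Ee^{iy\cdot S}-e^{-v(y)/2}|\le C|y|e^{-v(y)/8}.
\]
Let $U$ be centered normal with covariance $\mathrm{Id}/\tau$, $\tau\ge1$, and independent of $S$. Then $Ee^{-|S|^2/2\tau}=Ee^{iU\cdot S}$. Gaussian integration gives
\[
\beta:=Ee^{-v(U)/2}=\det(\mathrm{Id}+V/\tau)^{-1/2}\ge(1+4n)^{-p/2}
\]
and $E|U|e^{-v(U)/8}\le2^p\sqrt{p/\tau}\,\beta$. Therefore
\[
Ee^{-|S|^2/2\tau}\ge\beta\left(1-C2^p\sqrt{p/\tau}\right)-2\Pr(|U|>y_0)\ge\beta/2
\]
when $\tau$ is a large multiple of $\log n$. Finally $\Pr(|S|\le r)\ge\beta/2-e^{-r^2/2\tau}\ge\beta/4$ when $r$ is a large multiple of $\log n$.
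\end{proof}

\subsection{Proof of Theorem \ref{ThmMD}}

Here constants depend on $K,M,s,\rho$, and $a_0$ is decreased a finite number of times. Let $\mathcal G_m$ be the $\sigma$-field of the first $m$ draws, and continue the walk indefinitely. Given $\mathcal G_j$, the weight $W_j$ is the density of $P^n$ with respect to the law of the next $n$ draws. Hence $E\widetilde{P_n}=P_n$.

\medskip\noindent\textit{Step 1. The fixed point.}
Let $0\le t\le\bar t$. By (\ref{Hoeff}) and (\ref{osc}), $\|\pi_{t,Q}-P\|\le t$, and $Q\mapsto\pi_{t,Q}$ is a contraction of the ball $\|Q-P\|\le\rho$, with constant $tM\le1/2$. Its fixed point $\pi_t$ is continuous in $t$, and $\|\pi_t-\pi_{t,P}\|\le Mt^2$. By (T2), $T(\pi_t)$ is continuous in $t$ and equals $ts^2+O(t^2)$. So there exists $t_*\in[\bar t/4,\bar t]$ such that $\pi_*:=\pi_{t_*}$ satisfies $T(\pi_*)=a$. Write $g_*:=g_{\pi_*}$. The law $\pi_*$ is the twist of $P$ by $t_*g_*$.

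\medskip\noindent\textit{Step 2. Stability of the twist.}
The law $\pi_{t(Q),Q}$ is the twist of $\pi_*$ by $h_Q:=t(Q)g_Q-t_*g_*$. We claim that for all $Q$, with $D:=N(Q-\pi_*)$,
\begin{equation}
\osc h_Q\le C\sqrt a\,D.\label{stab}
\end{equation}
Since $\osc h_Q\le4\bar t$, we may assume that $D$ is below a small constant. Then $Q\in\mathcal D$. By (\ref{osc}) at $P$, for $0\le t\le\bar t$,
\[
\partial_tu(t,Q)=\Var_{\pi_{t,Q}}g_Q\ge s^2/2 .
\]
Moreover $\|\pi_{t_*,Q}-\pi_*\|\le t_*MD$. Using (T2) at $Q$ and then at $\pi_*$,
\[
|u(t_*,Q)-T(\pi_{t_*,Q})|\le CD^2,\qquad|T(\pi_{t_*,Q})-a|\le CaD .
\]
Hence $|t(Q)-t_*|\le C\min(a,\,aD+D^2)\le C\sqrt a\,D$. Together with (\ref{osc}) this proves (\ref{stab}).

\medskip\noindent\textit{Step 3. Comparison with independent draws.}
Let $E_*$ refer to i.i.d.\ draws from $\pi_*$, and let $\mathcal L_j$ be the density of the first $j$ steps of the walk with respect to $\pi_*^j$. Define
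\[
U_m:=\sqrt m\,N(\mu_m-\pi_*),\qquad\Xi_m:=\frac1{\sqrt m}\max_{m\le j\le3m}N\Big(\sum_{i=m+1}^j(\delta_{X_i}-\pi_*)\Big),
\]
and $\Theta_m:=\max_{m\le j\le3m}|\log(\mathcal L_j/\mathcal L_m)|$. Under $E_*$ the variable $\Xi_m$ is independent of $\mathcal G_m$. Lemma \ref{LemEmp} and Doob's inequality give
\begin{equation}
E_*e^{c\Xi_m^2}\le C.\label{Xi}
\end{equation}
We prove that
\begin{equation}
E_*\left[e^{10\Theta_m}\mid\mathcal G_m\right]\le Ce^{CaU_m^2}.\label{LR}
\end{equation}
Set
\[
Y_j:=\sum_{i=m}^{j-1}\left(h_{\mu_i}(X_{i+1})-\pi_*h_{\mu_i}\right),\qquad V_j:=\sum_{i=m}^{j-1}(\osc h_{\mu_i})^2 .
\]
For $m\le i\le3m$ we have $N(\mu_i-\pi_*)\le(U_m+\Xi_m)/\sqrt m$, so (\ref{stab}) gives $V_{3m}\le Ca(U_m^2+\Xi_m^2)$. By (\ref{Hoeff}), $|\log(\mathcal L_j/\mathcal L_m)-Y_j|\le V_j/8$, and $\exp(\pm40Y_j-200V_j)$ are supermartingales under $E_*$. Thus $\zeta:=\max_{m\le j\le3m}(40|Y_j|-200V_j)$ exceeds $v$ with conditional probability at most $2e^{-v}$. Since $10\Theta_m\le\zeta/4+52V_{3m}$, the Cauchy--Schwarz inequality and (\ref{Xi}) give (\ref{LR}).

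\medskip\noindent\textit{Step 4. The first $b$ draws.}
We have $U_{2m}^2\le\frac12(U_m+\Xi_m)^2\le\frac23U_m^2+2\Xi_m^2$. Fix $\lambda>0$ such that (\ref{Xi}) holds with $c=4\lambda$. For $a_0$ small, (\ref{LR}) gives, under the law of the walk,
\[
E\left[e^{\lambda U_{2m}^2}\mid\mathcal G_m\right]\le e^{\frac23\lambda U_m^2}E_*\left[e^{\Theta_m+2\lambda\Xi_m^2}\mid\mathcal G_m\right]\le Ce^{\frac34\lambda U_m^2}.
\]
By Jensen's inequality $Ee^{\lambda U_{2m}^2}\le C(Ee^{\lambda U_m^2})^{3/4}$. Since $U_1\le2$, it follows that $Ee^{\lambda U_b^2}\le C$.

Let $\mathcal K$ be the relative entropy of $\pi_*$ with respect to $P$, and set
\[
S_j:=\sum_{i=j+1}^{j+n}\left(g_*(X_i)-\pi_*g_*\right),\qquad P^*:=\frac1n\sum_{j=b}^{b+n-1}e^{-n\mathcal K-t_*S_j}\mathbf 1\{T(\omega_j)>a\}.
\]
Then $E_*P^*=P_n$, and $P^*$ does not depend on the first $b$ draws. Moreover $W_j=e^{-n\mathcal K-t_*S_j}\mathcal L_j/\mathcal L_{j+n}$, so $\widetilde{P_n}\le e^{2\Theta_b}P^*$. Change the measure after time $b$, and use the Cauchy--Schwarz inequality, (\ref{LR}) and the bound on $U_b$. This gives
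\begin{equation}
E\widetilde{P_n}^2\le E\,E_*\left[e^{5\Theta_b}(P^*)^2\mid\mathcal G_b\right]\le C\|P^*\|_4^2,\label{reduce}
\end{equation}
where from now on norms and probabilities refer to $E_*$.

\medskip\noindent\textit{Step 5. Occupation times.}
We have $N(\omega_j-\pi_*)\le2\sqrt b\,\Xi_b/n$. By (T2) at $\pi_*$, for all the windows,
\[
|nT(\omega_j)-na-S_j|\le\mathcal R:=8M\Xi_b^2,
\]
and $\Pr(\mathcal R\ge v)\le Ce^{-cv}$ by (\ref{Xi}). For $i\in\mathbb Z$ let $\nu_i$ be the number of windows with $i\le t_*S_j<i+1$.

The function $g_*$ is bounded, with variance at least $s^2/2$ under $\pi_*$. By the Berry--Esseen theorem a sum of $m$ independent copies falls in a given interval of length $1/t_*\ge1$ with probability at most $C/(t_*\sqrt m)$. For two windows $j<j'$, the sum $S_{j'}$ is a $\mathcal G_{j+n}$-measurable term plus $j'-j$ new summands. Expanding $\nu_i^8$ over ordered indices and conditioning successively, as in Kac's moment formula,
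\begin{equation}
\|\nu_i\|_8\le C\Big(1+\sum_{m=1}^n\frac1{t_*\sqrt m}\Big)\le\frac{C\sqrt n}{t_*}.\label{loc}
\end{equation}
If $T(\omega_j)>a$ then $S_j>-\mathcal R$. Hence, for $a_0$ small,
\[
ne^{n\mathcal K}\|P^*\|_4\le\sum_{i\in\mathbb Z}e^{-i}\,\|\nu_i\|_8\,\Pr(t_*\mathcal R>-i-1)^{1/8}\le\frac{C\sqrt n}{t_*}.
\]

Conversely, if $t_*\mathcal R<1$ then every window counted in $\nu_1$ has $T(\omega_j)>a$. Therefore
\[
ne^{n\mathcal K}P_n\ge e^{-2}\left(E_*\nu_1-\|\nu_1\|_2\Pr(t_*\mathcal R\ge1)^{1/2}\right).
\]
Since $t_*\sqrt n\ge1/2$, the Berry--Esseen theorem gives $E_*\nu_1\ge c\sqrt n/t_*-C\sqrt n$. With (\ref{loc}) we obtain $ne^{n\mathcal K}P_n\ge c\sqrt n/t_*$ for $a_0$ small. Thus $\|P^*\|_4\le CP_n$, and (\ref{reduce}) completes the proof.

\subsection{Proof of Proposition \ref{PropLower}}

Here constants depend on $q$. Let $P$ be uniform on $\{-1,1\}^q$, let $\mathcal F$ consist of the coordinates, and let $m(Q)$ be the mean of $Q$. Let $H$ be the Chernoff function of $P$, which is smooth and strictly convex near its minimum $H(0)=0$. By the method of types, for every possible value $z$ of the sample mean,
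\begin{equation}
(n+1)^{-q}e^{-nH(z)}\le\Pr(m(\mu_n)=z)\le e^{-nH(z)}.\label{types}
\end{equation}
Fix a small $a>0$. Let $\chi$ be smooth, with $0\le\chi'\le1$, $\chi(v)=v$ for $v\le2a$, and $\chi$ constant beyond $3a$. Let $\vartheta\ge0$ be smooth and supported in the unit ball, with $\vartheta(0)=1$. With $\delta^2:=(4q+4)\log(n+1)/n$, define
\[
T_0(Q):=\chi(H(m(Q))),\qquad T_z(Q):=T_0(Q)+\delta^2\,\vartheta\Big(\frac{m(Q)-z}\delta\Big).
\]
Here $z$ runs through a set $\mathcal Z$ of possible sample means, at mutual distances larger than $2\delta$, with $a-\delta^2<H(z)\le a-\delta^2/2$. This shell is much thicker than the lattice spacing $2/n$, so for large $n$ we can take $|\mathcal Z|\ge c\,\delta^{1-q}$.

Each of these statistics has the form $F(m(Q))$, with uniformly bounded second derivatives. With $g_Q(x):=\nabla F(m(Q))\cdot x$, condition (T) holds uniformly, (T1) being ensured by the smallness of $a$. When $a/2\le T(Q)\le a$, the gradient is bounded away from $0$ and $|m(Q)|\le1/2$. The point $x$ which has the signs of the gradient then satisfies $g_Q(x)-Qg_Q\ge c$, so $a$ is regular. Also $P_n\ge2^{-qn}$. By Proposition \ref{PropB}(ii), $\Gamma_n$ is bounded for a fixed $B$.

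By (\ref{types}),
\[
\Pr(T_0(\mu_n)>a)\le(n+1)^qe^{-na},\qquad\Pr(T_z(\mu_n)>a)\ge(n+1)^{q+2}e^{-na}.
\]
No answer is therefore acceptable for both $T_0$ and $T_z$. An algorithm behaves identically on these two statistics until it evaluates some $Q$ with $|m(Q)-z|\le\delta$. When run on $T_0$ it must thus make such an evaluation with probability at least $1/3$, for every $z\in\mathcal Z$. These balls are disjoint, so it makes at least $|\mathcal Z|/3$ evaluations on average. This proves the Proposition.

\end{document}
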